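# Stiff Limit of Optimal Control Problems for Fully Actuated Constrained Mechanical Systems with Resonances and Frequency Crossings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A holonomic constraint idealizes a stiff elastic force. We determine what becomes of an optimal control problem as the stiffness tends to infinity. The system is smooth, has a constant mass matrix and consistent initial values, and is fully actuated along the constraint manifold. The controls are unrestricted and have quadratic cost. Under a transversality condition that holds for almost every stiffness matrix, the problems Γ-converge. The number of constraints is arbitrary, and the motion may cross, or remain on, resonances and multiple frequencies. In general, the limit is not the problem for the differential-algebraic equation (DAE). It has the vibration energies as additional states, and its Lagrangian is given by a cell problem. For velocity-independent forces and running costs, we solve the cell problem unless a multiple frequency takes part in a three-wave resonance, and we derive a Jacobi-type test for whether a DAE minimizer with simple frequencies remains locally optimal. For a double pendulum, the DAE overestimates the limiting optimal value by a factor that grows at least linearly with the time horizon.

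**Key Words.** Optimal control, differential-algebraic equations, stiff mechanical systems, Γ-convergence, resonances, Takens chaos.

## 1. Introduction

Multibody systems are commonly modeled by DAEs, and necessary conditions for their optimal control are well developed. Roubíček and Valášek (Ref. 1) treated causal DAEs, Gerdts (Ref. 2) proved a local minimum principle for index-2 systems with state constraints, and Kunkel and Mehrmann (Ref. 3) considered systems of arbitrary index. These works take the algebraic equations as given. In mechanics, such equations stand for large elastic forces. One therefore wants to know whether an optimal control for the DAE is nearly optimal for the stiff system that the DAE represents.

For a fixed force and consistent initial values, the DAE was justified by Rubin and Ungar (Ref. 4). Vibrations of finite energy produce an additional force. Takens (Ref. 5) computed it for several constraints under nonresonance conditions, and found that the limit motion can be nonunique after a crossing of frequencies. Bornemann and Schütte (Ref. 6) and Bornemann (Ref. 7) developed an approach by weak convergence, and Ref. 7 relaxed the nonresonance conditions. See also Froese and Herbst (Ref. 8) and Burgos (Ref. 9). In control theory, Artstein and Gaitsgory (Ref. 10) described singular limits by occupational measures, Bombrun and Pomet (Ref. 11) averaged systems with one fast angle, and Bressan and Rampazzo (Ref. 12) studied forces generated by vibrating constraints.

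To our knowledge, the limit has not been identified when the motion may stay on a resonance or a frequency crossing. In optimal control, such motions cannot be assumed away, because the trajectory is chosen by the optimization.

We consider the system

$$\ddot q=f(t,q,\dot q)+B(q)u-G(q)^\top y,\tag{1}$$

$$\varepsilon^2y=g(q),\tag{2}$$

on $[0,t_f]$, where $q\in\mathbb R^n$, $y\in\mathbb R^m$, $m<n$, and $G=g'$. A constant mass matrix has been normalized to the identity. A positive definite stiffness matrix $K$ is included by replacing $g$ with $K^{1/2}g$.

For $\varepsilon=0$, this is the DAE of a mechanical system on $N:=g^{-1}(0)$. With the constraint written as $G(q)\dot q=0$, it has the index-2 form of Ref. 2, and the matrix $M$ of that paper equals $-GG^\top$. The index assumption concerns only the invertibility of $M$. The stiff limit depends on its spectrum.

Let $\Pi(q)$ be the orthogonal projector onto $\ker G(q)$.

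**Assumption 1.1.** The maps $f,B,g$ are smooth, $B$ is bounded, and $f(t,q,v)\cdot v\le C(1+|v|^2)$. At every $p\in N$, the matrix $G(p)$ has rank $m$, and $\Pi(p)B(p)$ maps onto $T_pN$ (full actuation). The functions $\ell$ and $\varphi$ below are continuous and nonnegative.

The vibration energy is $E^\varepsilon:=\frac12|(I-\Pi(q))\dot q|^2+|g(q)|^2/(2\varepsilon^2)$.

**Problem 1.1. Stiff Optimal Control Problem.** Find $u\in L^2([0,t_f],\mathbb R^{n_u})$ minimizing

$$J_\varepsilon(u):=\varphi\big(q(t_f),\Pi\dot q(t_f),E^\varepsilon(t_f)\big)+\int_0^{t_f}\Big(\ell(t,q,\dot q)+\tfrac12|u|^2\Big)dt\tag{3}$$

subject to (1)–(2) and given initial values.

We denote the infimum by $V_\varepsilon$. For consistent initial values, $V_0$ is the infimum for the DAE, with vibration energy zero.

Section 2 defines the limit problem and states the main result, Theorem 2.1: under Assumption 1.1, a generic transversality condition, and a restriction on the initial vibration, Problem 1.1 Γ-converges to it. Sections 3 and 4 prove the lower and upper bounds. Section 5 treats velocity-independent forces and running costs. It evaluates the limit Lagrangian, characterizes the limits of motions under vanishing disturbances, and gives a test for DAE minimizers. An example and conclusions follow.

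## 2. Normal Form and Limit Problem

For $p\in N$, put

$$\Omega:=(GG^\top)^{1/2},\qquad R:=G^\top\Omega^{-1},\qquad B_\parallel:=\Pi B,\qquad B_\perp:=R^\top B.$$

A superscript $+$ denotes the pseudoinverse, and $\partial_v$ a directional derivative. Let $\pi$ be the nearest-point projection onto $N$. Since $q\mapsto(\pi(q),g(q))$ is a diffeomorphism near $N$, we may use the variables

$$p:=\pi(q),\qquad z:=\xi+i\zeta,\qquad \xi:=g(q)/\varepsilon,\qquad \zeta:=\Omega(p)^{-1}G(q)\dot q.\tag{4}$$

On bounded sets and for small $\varepsilon$, the pair $(q,\dot q)$ is a smooth function of $(p,\dot p,z,\varepsilon)$. With $\nu:=R\Omega^{-1}\xi$, we have

$$q=p+\varepsilon\nu+O(\varepsilon^2),\qquad \dot q=\dot p+R\zeta+O(\varepsilon),\qquad E^\varepsilon=\tfrac12|z|^2+O(\varepsilon).$$

Differentiation gives $\dot\xi=\Omega\zeta/\varepsilon$. The singular terms in $\ddot p$ and $\dot\zeta$ come from $\pi'(q)G(q)^\top\xi/\varepsilon$ and $G(q)G(q)^\top\xi/\varepsilon$. The first is smooth up to $\varepsilon=0$, because $\pi'(q)G(p)^\top=0$. The second differs from $\Omega(p)^2\xi/\varepsilon$ by a smooth term. Hence (1)–(2) is equivalent to

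$$\Pi\ddot p=F_\varepsilon(t,p,\dot p,z)+B_{\parallel,\varepsilon}(p,z)u,\tag{5}$$

$$\dot z=-\frac i\varepsilon\Omega(p)z+i\big[Y_\varepsilon(t,p,\dot p,z)+B_{\perp,\varepsilon}(p,z)u\big].\tag{6}$$

The coefficients are real and smooth up to $\varepsilon=0$. At $\varepsilon=0$ and $\dot p=v$, they equal $B_\parallel$, $B_\perp$, and

$$F=\Pi\big[f(t,p,v+R\zeta)+2\pi''(v,R\zeta)-(\partial_\nu G)^\top\xi\big],\tag{7}$$

$$Y=\Omega^{-1}\big[Gf(t,p,v+R\zeta)+g''(v+R\zeta,v+R\zeta)-(\partial_v\Omega)\zeta-\partial_\nu(GG^\top)\xi\big].\tag{8}$$

We prescribe $(p,\dot p,z)(0)=(p_0,v_0,z_0)$, independently of $\varepsilon$. Consistent initial values correspond to $z_0=0$.

**Resonances.** At $p\in N$, let $\omega_1<\dots<\omega_d$ be the distinct eigenvalues of $\Omega$, called frequencies. We call their eigenspaces blocks and write $z=z_1+\dots+z_d$ accordingly. Let $L\subseteq\mathbb R^d$ be the smallest rational subspace containing $(\omega_1,\dots,\omega_d)$. The multiplicities and $L$ form the *type* of $p$. There are countably many types. We use the following objects:

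- $\mathcal B$ is the space of real symmetric block diagonal matrices, and $\mathbb G$ is the group of unitary block diagonal matrices.
- $\mathfrak t\subseteq\mathcal B$ consists of the matrices acting on block $j$ as a scalar $\alpha_j$, with $\alpha\in L$.
- $\mathbb T:=\exp(i\mathfrak t)$. This torus is central in $\mathbb G$. By Kronecker's theorem, it is the closure of $\{e^{-is\Omega}:s\in\mathbb R\}$.
- $\mathcal S$ is the orthogonal complement of $\mathfrak t$ in $\mathcal B$ for the trace product.
- $\Lambda:T_pN\to\mathcal S$ sends $v$ to the orthogonal projection of $\partial_v\Omega$ onto $\mathcal S$.

**Assumption 2.1.** The map $\Lambda$ is surjective at every $p\in N$.

The condition is void for $m=1$ and at points with simple, rationally independent frequencies.

**Lemma 2.1.** Let Assumption 1.1 hold. For Lebesgue-almost every positive definite $K$, the map $K^{1/2}g$ satisfies Assumption 2.1.

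**Proof.** The positive definite matrices with prescribed multiplicities and with vector of distinct eigenvalues in a rational subspace $L$ form a submanifold. At a matrix of this type, its normal space is $\mathcal S$. It suffices that $\Omega_K:=(K^{1/2}\Omega^2K^{1/2})^{1/2}$ be transversal to these countably many submanifolds. For fixed $p$, the map $K\mapsto\Omega_K$ is a diffeomorphism, since $(\Omega K^{1/2}\Omega)^2=\Omega\Omega_K^2\Omega$. The parametric transversality theorem gives the claim. □

**Slow processes.** The singular term in (6) drops out of the derivatives of

$$e_k:=\tfrac12z^*\Omega(p)^kz,\qquad k=0,\dots,m-1.\tag{9}$$

We write $(p^\varepsilon,z^\varepsilon,e^\varepsilon)$ for the variables belonging to a solution of (1)–(2).

A *slow process* is a pair $(p,e)\in H^2([0,t_f],N)\times H^1([0,t_f],\mathbb R^m)$ with the prescribed initial values such that, for every $t$, the set $\mathcal O(t)$ of solutions $z$ of (9) is nonempty. By Vandermonde's determinant, $\mathcal O(t)$ is a product of spheres $\frac12|z_j|^2=E_j$.

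Fix $t_*$. Near $p(t_*)$, let $P_j(p)$ be the spectral projector for the eigenvalues close to $\omega_j(p(t_*))$. For $t$ near $t_*$, put

$$E_j(t):=\tfrac12|P_j(p(t))z|^2\quad(z\in\mathcal O(t)),\qquad a_j(t):=\sqrt{2E_j(t)}.$$

By the Riesz formula and the Cayley–Hamilton theorem, $P_j$ is a polynomial in $\Omega$ of degree less than $m$, with coefficients smooth in $p$. Thus $E_j$ is well defined and of class $H^1$, and $\dot E(t_*)\in\mathbb R^d$ exists whenever $\dot e(t_*)$ does. Where frequencies meet, only the sum of their energies has to be continuous.

**Cell problem.** Freeze $t$, $p=p(t)$, $v=\dot p(t)$, and $\eta=\Pi\ddot p(t)$. Regard $F$, $Y$, and $\ell=\ell(t,p,v+R\zeta)$ as functions of $z$. For a function $\phi$, define the torus mean

$$\bar\phi(z):=\int_{\mathbb T}\phi(\gamma z)\,d\gamma,$$

using normalized Haar measure. Note that $\bar\zeta=0$.

A *cell* of length $S$ is a pair $(\chi,w)$ with

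$$\chi\in H_0^2([0,S],T_pN),\qquad iw'=(\Lambda\chi)w,\qquad w(0)\in\mathcal O(t).\tag{10}$$

It represents a displacement of size $\varepsilon^{2/3}$ on the time scale $\varepsilon^{1/3}$. On this scale, both the acceleration and the change of the resonant phases are of order one. The mean control needed for the displacement is

$$u_\chi(s):=B_\parallel^+\big(\eta+\chi''(s)-\bar F(w(s))\big).\tag{11}$$

For $\mu\in\mathbb R^d$, let $\zeta_\mu:=\sum_j\mu_j\zeta_j$ and $\Theta_\mu:=\ell+\zeta_\mu^\top Y-\frac12|B_\perp^\top\zeta_\mu|^2$. Define

$$\mathcal H(\mu):=\liminf_{S\to\infty}\ \inf_{(\chi,w)}\ \frac1S\int_0^S\Big(\tfrac12|u_\chi|^2+\bar\Theta_\mu(w)\Big)ds,\tag{12}$$

$$\mathcal L(t):=\sup_{\mu\in\mathbb R^d}\big[\mathcal H(\mu)-\mu\cdot\dot E(t)\big]\in[0,\infty].\tag{13}$$

**Problem 2.1. Limit Problem.** Find a slow process minimizing

$$J_*(p,e):=\varphi\big(p(t_f),\dot p(t_f),e_0(t_f)\big)+\int_0^{t_f}\mathcal L(t)\,dt.\tag{14}$$

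The integral means the infimum of $\int c\,dt$ over all $c\in L^1$ with $c\ge\mathcal L$ a.e. The optimal value is denoted by $V_*$. If $e=0$, Jensen's inequality gives $\mathcal L=\ell+\frac12|B_\parallel^+(\eta-\Pi f)|^2$. So $J_0(p):=J_*(p,0)$ is the least cost of the path $p$ in the DAE.

If only $\mu_j$ is nonzero, then $\mathcal H(\mu)\ge-C|\mu_j|a_j-C\mu_j^2a_j^2$. Hence $|\dot E_j|\le Ca_j(1+\sqrt{\mathcal L})$. At nearby times, we sum this inequality over the blocks into which block $j$ has split. It follows that, if $\mathcal L\le c\in L^1$, then $a_j$ is absolutely continuous and

$$|\dot a_j|\le C(1+\sqrt c).\tag{15}$$

**Theorem 2.1. Stiff Limit.** Let Assumptions 1.1 and 2.1 hold. Suppose that $z_0=0$ or that $\Omega(p_0)$ has simple eigenvalues. Then:

(i) If $\varepsilon\to0$ along a sequence and $u^\varepsilon$ is bounded in $L^2$, then a subsequence of $(p^\varepsilon,e^\varepsilon)$ converges in $C^1\times C^0$ to a slow process $(p,e)$. Along every such subsequence, $J_*(p,e)\le\liminf J_\varepsilon(u^\varepsilon)$.

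(ii) For every slow process with $J_*(p,e)<\infty$, there are controls $u^\varepsilon$ such that $(p^\varepsilon,e^\varepsilon)\to(p,e)$ in $C^1\times C^0$ and $J_\varepsilon(u^\varepsilon)\to J_*(p,e)$.

(iii) Problem 2.1 has a solution, and $V_\varepsilon\to V_*$. If $J_\varepsilon(u^\varepsilon)-V_\varepsilon\to0$, every limit in (i) solves Problem 2.1.

## 3. Lower Bound

We use the blow-up method of Fonseca and Müller (Ref. 13). The local preparations are needed again in Section 4.

Fix a slow process and $t_*\in(0,t_f)$. Put $p_*=p(t_*)$, $v_*=\dot p(t_*)$, and $\Omega_*=\Omega(p_*)$. The objects of Section 2 refer to these data.

Near $p_*$, choose a smooth orthogonal matrix $W(p)$ with $W(p_*)=I$ and $A(p):=W^\top\Omega W\in\mathcal B$. The derivative of the $\mathcal S$-component of $A$ at $p_*$ is $\Lambda$, because commutators with $\Omega_*$ are orthogonal to $\mathcal B$. By Assumption 2.1, there is a chart $x$ with values in $T_{p_*}N$ such that $x(p_*)=0$, $x'(p_*)=\mathrm{id}$, and

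$$A(p)=\Lambda x(p)+\alpha(p),\qquad\alpha(p)\in\mathfrak t.\tag{16}$$

The term $\alpha$ contributes only a factor in $\mathbb T$ to the propagator of $i\varepsilon\dot w=Aw$.

The variable $w=W^\top z$ satisfies $\dot w=-iA(p)w/\varepsilon$ plus a nonsingular remainder. At $\varepsilon=0$ and $(t_*,p_*,v_*)$, this remainder is

$$X(w,u):=i\big(Y(w)+B_\perp u\big)-(\partial_{v_*}W)w.$$

Since $\partial_{v_*}W$ is skew-symmetric and different blocks have different frequencies,

$$\operatorname{Re}w_j^*X_j(w,u)=(\operatorname{Im}w_j)^\top\big(Y(w)+B_\perp u\big)+\text{a function of }w\text{ with torus mean zero}.\tag{17}$$

Call $t_*$ *regular* if $e$ is differentiable there, $t_*$ is an $L^2$-Lebesgue point of $\ddot p$, and $t_*$ is not isolated among the times at which $p$ has the same type. Almost every time is regular.

At a regular time, $x(p(t))$ has a second-order Taylor polynomial $x_2(t)$. The function $\Lambda x(p(t))$ vanishes at nearby times of the same type. Therefore

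$$\Lambda x_2\equiv0.\tag{18}$$

Let $I\subseteq[t_*-h,t_*+h]$ be an interval of length between $h/2$ and $h$. We write $\langle k\rangle$ for the mean of $k$ over $I$, and $\|k\|^2:=\langle|k|^2\rangle$. The symbols $o$ and $O$ refer to the limit in which first $\varepsilon\to0$ and then $h\to0$.

For regular $t_*$, the function $\Delta_0:=x(p)-x_2$ satisfies

$$\Delta_0=o(h^2),\qquad\dot\Delta_0=o(h),\qquad\|\ddot\Delta_0\|=o(1).\tag{19}$$

Suppose that a path $\tilde p$ has $x(\tilde p)=x_2+\Delta$, with $\Delta,\dot\Delta=o(1)$ uniformly. Expressing its covariant acceleration in the chart gives

$$|\Pi\ddot{\tilde p}-\eta-\ddot\Delta|\le o(1)(1+|\ddot\Delta|).\tag{20}$$

Divide $I$ into equal *windows* of length between $\varepsilon h^{-1/2}$ and $2\varepsilon h^{-1/2}$. Let $\mathcal P$ be the $L^2$-orthogonal projection onto functions that are affine on each window. It preserves means and is uniformly bounded in the supremum norm.

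For $k\in L^2$, let $\psi[k]$ solve $\ddot\psi=k-\mathcal Pk$ with zero initial values. Then $\psi$ and $\dot\psi$ vanish at the ends of every window, and $|\psi|\le(2\varepsilon h^{-1/2})^{3/2}h^{1/2}\|k\|$. Thus, if $\|k\|$ is bounded,

$$\psi[k]/\varepsilon\to0,\qquad\dot\psi[k]\to0\qquad\text{uniformly as }\varepsilon\to0.\tag{21}$$

**Lemma 3.1.** Let $\hat z$ be a bounded vector or matrix solution of $i\varepsilon\dot{\hat z}=\hat A(t)\hat z$ on $I$, where $\hat A=\Omega_*+O(h)$ is real symmetric. For continuous $\phi$,

$$\mathcal P\phi(\hat z)=\bar\phi(\hat z)+o(1)\quad\text{uniformly}.$$

If $\|k\|=O(1)$ and $\|k-\mathcal Pk\|=o(1)$, then also $\langle k\phi(\hat z)\rangle=\langle k\bar\phi(\hat z)\rangle+o(1)$.

**Proof.** On a window starting at $t'$, we have $\hat z(t'+\varepsilon s)=e^{-is\Omega_*}\hat z(t')+O(h^{1/2})$. If $\phi$ is a polynomial in the real and imaginary parts, then $\phi(e^{-is\Omega_*}z)-\bar\phi(z)$ is a trigonometric sum with finitely many fixed nonzero frequencies. Its affine projection on the window is $O(h^{1/2})$. The Weierstrass theorem gives the first assertion. For the second, write $k=(k-\mathcal Pk)+\mathcal Pk$ and apply the first to $\phi-\bar\phi$. □

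**Proof of Theorem 2.1(i).** The energy $\frac12|\dot q|^2+|g|^2/(2\varepsilon^2)$ has derivative $\dot q\cdot(f+Bu)$. By Gronwall's lemma it is bounded. Hence $q$ is bounded and close to $N$, and $z^\varepsilon$ is bounded. By (5)–(6), $(p^\varepsilon,e^\varepsilon)$ is bounded in $H^2\times H^1$. This gives compactness, and every limit is a slow process.

Pass to a subsequence that realizes the lower limit and along which $(\ell+\frac12|u^\varepsilon|^2)dt$ converges weakly to a measure. Let $c$ be the density of its absolutely continuous part. Take a regular $t_*$ at which the measure has finite derivative $c(t_*)$, and fix $\mu$. It suffices to prove

$$c(t_*)+\mu\cdot\dot E(t_*)\ge\mathcal H(\mu).\tag{22}$$

(a) On $I=[t_*,t_*+h]$, we have $\langle\ell+\frac12|u^\varepsilon|^2\rangle\le c(t_*)+o(1)$. In particular, $\|u^\varepsilon\|=O(1)$. Put $\Delta:=x(p^\varepsilon)-x_2$. By (19), (20), and (5), we have $\Delta=o(h^2)$, $\dot\Delta=o(h)$, and

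$$\big\|\eta+\ddot\Delta-F(z^\varepsilon)-B_\parallel u^\varepsilon\big\|=o(1).\tag{23}$$

Let $\Delta_1:=\Delta-\psi[\ddot\Delta]$, so that $\ddot\Delta_1=\mathcal P\ddot\Delta$. Let $\hat z$ and $w$ solve

$$i\varepsilon\dot{\hat z}=A(p^\varepsilon)\hat z,\qquad i\varepsilon\dot w=(\Lambda\Delta_1)w,$$

both starting from a point of $\mathcal O(t_*)$ nearest to $z^\varepsilon(t_*)$. The propagators are unitary, so variation of constants gives $z^\varepsilon=\hat z+o(1)$. By (16), (18), and (21), it also gives $\hat z=\gamma(t)w+o(1)$ with $\gamma(t)\in\mathbb T$. Lemma 3.1 now yields

$$\mathcal P\phi(z^\varepsilon)=\bar\phi(w)+o(1)\tag{24}$$

for every continuous $\phi$. Applying $\mathcal P$ in (23), we obtain

$$\|\mathcal Pu^\varepsilon\|\ge\big\|B_\parallel^+\big(\eta+\ddot\Delta_1-\bar F(w)\big)\big\|-o(1).$$

(b) Put $k:=B_\perp^\top\zeta_\mu^\varepsilon$. Integrate the derivatives of the block energies over $I$. By (17) and (24),

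$$\mu\cdot\dot E(t_*)=\big\langle\overline{\zeta_\mu^\top Y}(w)+k\cdot u^\varepsilon\big\rangle+o(1).$$

Moreover, $\mathcal Pk=o(1)$. Therefore

$$\tfrac12\|u^\varepsilon\|^2+\langle k\cdot u^\varepsilon\rangle=\tfrac12\|u^\varepsilon+k\|^2-\tfrac12\|k\|^2\ge\tfrac12\|\mathcal Pu^\varepsilon\|^2-\tfrac12\|k\|^2-o(1).$$

Using (24) for $\ell$ and $|k|^2$ as well, we find

$$c(t_*)+\mu\cdot\dot E(t_*)\ge\Big\langle\tfrac12\big|B_\parallel^+\big(\eta+\ddot\Delta_1-\bar F(w)\big)\big|^2+\bar\Theta_\mu(w)\Big\rangle-o(1).\tag{25}$$

(c) Fix $\kappa>0$. Extend $\Delta_1$ by cubic polynomials over two adjacent intervals of length $\kappa h$, so that it belongs to $H_0^2$ of the enlarged interval. The second derivatives of these polynomials are $o(1)$. Extend $w$ by its differential equation. The mean in (25) changes by $O(\kappa)$.

If $t'$ is the new left endpoint, the substitution $t=t'+\varepsilon^{1/3}s$, $\Delta_1=\varepsilon^{2/3}\chi$ produces a cell. Its length tends to infinity as $\varepsilon\to0$. Thus the right side of (25) is at least $\mathcal H(\mu)-O(\kappa)-o(1)$. This proves (22). □

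## 4. Construction of Optimizing Controls

An *approximate solution* is a triple $(\tilde p,\tilde z,\tilde u)$, where $\tilde p$ is an $H^2$ path in $N$, $\tilde z$ is piecewise absolutely continuous, and $\tilde u\in L^2$. Its residuals are the function $r_1$ and the measure $r_2$ given by

$$r_1:=\Pi\ddot{\tilde p}-F-B_\parallel\tilde u,\qquad r_2:=d\tilde z+\Big[\frac i\varepsilon\Omega\tilde z-i(Y+B_\perp\tilde u)\Big]dt.$$

The coefficients are evaluated along the triple. Jumps of $\tilde z$ count toward $r_2$.

**Lemma 4.1.** Consider approximate solutions on $[0,t_f]$ with the prescribed initial values and a common bound on $\|\tilde p\|_{C^1}$, $\|\tilde z\|_\infty$, and $\|\tilde u\|_{L^2}$. If $\delta:=\varepsilon+\|r_1\|_{L^2}+|r_2|([0,t_f])$ is small, then (5)–(6) has a solution $(\tilde p,z,u)$ with the same initial values and

$$\|z-\tilde z\|_\infty+\|u-\tilde u\|_{L^2}\le C\delta.$$

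**Proof.** Insert $p=\tilde p$ and the feedback

$$u=\tilde u+B_{\parallel,\varepsilon}^+\big[\Pi\ddot{\tilde p}-F_\varepsilon-B_{\parallel,\varepsilon}\tilde u\big]$$

into (6), and solve for $z$. Equation (5) holds by construction. As long as $|z-\tilde z|\le1$,

$$|u-\tilde u|\le C\big(|r_1|+|z-\tilde z|+\varepsilon(1+|\tilde u|)\big).$$

The singular term in (6) has a unitary propagator. Hence $|z-\tilde z|(t)\le C\delta+C\int_0^t|z-\tilde z|$, and Gronwall's lemma completes the proof. □

The next lemma shows that energy can be redistributed freely at a crossing of any multiplicity, without slowing down. Controlled passage near eigenvalue intersections is known from quantum control (Ref. 14). The composition of two-level transformations follows the idea of Reck et al. (Ref. 15).

We use Kato's adiabatic theorem (Ref. 16): if a smooth Hermitian matrix $H(t)$ has simple eigenvalues on a compact interval, then the propagator of $i\varepsilon\dot w=Hw$ maps each initial eigenspace to its continuation, up to $O(\varepsilon)$.

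**Lemma 4.2. Steering.** Let $p^\flat$ be an $H^2$ path in the chart (16), with $\Lambda x(p^\flat)=0$ at some interior time. Let $\delta>0$. For all small $\varepsilon$ and all $w^-,w^+$ with equal block norms, there is a path $\tilde p$ with the following properties:

(i) $\tilde p=p^\flat$ near the endpoints, and $\|\tilde p-p^\flat\|_{H^2}\le\delta$;

(ii) the solution of $i\varepsilon\dot w=A(\tilde p)w$ starting at $w^-$ ends within $\delta|w^-|$ of $\mathbb Tw^+$.

**Proof.** Every small change of $\Sigma:=\Lambda x(p^\flat)$ within $\mathcal S$ is induced by a small change of the path. Components in $\mathfrak t$ only give factors in $\mathbb T$. We may therefore allow changes in all of $\mathcal B$, and treat each block separately. Assume that $\Sigma(0)=0$.

(a) Let $\vartheta$ be a smooth cutoff, equal to one on $[-1,1]$ and supported in $(-2,2)$. Subtracting $\vartheta(t/b)(\Sigma-t\dot\Sigma(0))$ changes $\Sigma$ by at most $C\|\ddot\Sigma\|_{L^2(-2b,2b)}$ in $H^2$. Fix $b$ small. After a further arbitrarily small change,

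$$\Sigma(t)=\operatorname{diag}(s_1t+k_1,\dots,s_rt+k_r)\quad\text{on }[-b,b],\qquad s_1>\dots>s_r,$$

in a fixed real orthonormal basis.

Choose the $k_i$ so that all pairwise crossing times are distinct and all crossings of line 1 precede the others. A generic choice with large $k_1$ does this. Scaling all $k_i$ down makes them small and places the crossings in $(-b,b)$. These changes are independent of $\varepsilon$. We absorb the unitary propagators outside $[-b,b]$ into $w^\pm$.

(b) Between crossings, we can apply any diagonal unitary matrix. To do so, add $\varepsilon\beta(t)D$ to $\Sigma$, where $D$ is diagonal and bounded, and $\beta$ is a bump function of integral one.

Near the crossing of lines $i$ and $j$, add $\theta\beta(t)$ to the entries $(i,j)$ and $(j,i)$. Here $\beta$ is a narrow bump that is positive at the crossing, and $0\le\theta\le\theta_0$ with $\theta_0$ small and fixed. Only coordinates $i$ and $j$ are coupled. Let $\mathcal U(\theta)$ be their propagator across the bump.

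The matrix $\mathcal U(0)$ is diagonal. For $\theta=\theta_0$, the two eigenvalues remain distinct and the eigenvectors exchange places, so $|\mathcal U_{11}(\theta_0)|=O(\varepsilon)$. By continuity, $|\mathcal U_{11}|$ takes every value in $[C\varepsilon,1]$. This modulus determines a unitary $2\times2$ matrix up to diagonal unitary factors on both sides. We can thus apply any unitary transformation to coordinates $i,j$, with error $O(\varepsilon)$.

(c) Use the crossings of line 1 to collect the energy in coordinate 1. At its last crossing, say with line $j$, leave the modulus $|w_1^+|$ in coordinate 1 and put the rest in coordinate $j$. Line $j$ subsequently crosses every remaining line and gives it the required modulus. Finally, correct the phases. For $r=1$, only this last step is needed. The total error is $O(\varepsilon)|w^-|$. □

We next turn (13) into a periodic control law. A *controlled cell* is a cell together with a step function $\mu(s)$. Its feedback is

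$$U(s,z):=u_\chi(s)-B_\perp^\top\zeta_{\mu(s)}.$$

Its *powers* $\mathsf P_j$ and its *cost* are the means of $\zeta_j^\top(Y+B_\perp U)$ and $\ell+\frac12|U|^2$, respectively. They are evaluated at $z=\gamma w(s)$ and averaged over $s$ and $\gamma\in\mathbb T$. Let $\mathcal J\in\mathbb G$ be $-I$ on the blocks with $E_j(t_*)=0$, and $I$ on the others.

**Lemma 4.3.** Let $\mathcal L(t_*)\le c_*<\infty$ and $\kappa>0$. There is a controlled cell with $|\mathsf P-\dot E(t_*)|\le\kappa$ and cost at most $c_*+\kappa$, whose propagator $\Psi$ for (10) satisfies $\Psi(S)\in\mathbb T\mathcal J$.

**Proof.** A unitary matrix $ZDZ^*$, with $Z$ unitary and $D$ diagonal, is the product of the symmetric unitary matrices $ZDZ^\top$ and $(ZZ^\top)^{-1}$. A symmetric unitary matrix has commuting real and imaginary parts. It therefore equals $e^{-iH}$ with $H$ real symmetric and of norm at most $\pi$.

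Consequently, every element of $\mathbb G$ is, modulo $\mathbb T$, a product $e^{-iH_2}e^{-iH_1}$ with bounded $H_1,H_2\in\mathcal S$. This is the propagator for

$$\chi(s)=\Lambda^+\big(\beta(s)H_1+\beta(s-1)H_2\big),\qquad0\le s\le2,$$

where $\beta$ is a bump in $(0,1)$ of integral one. With $\mu=0$, these connecting cells have uniformly bounded powers and costs. The group $\mathbb G$ is transitive on $\mathcal O(t_*)$, and factors in $\mathbb T$ affect neither powers nor costs. So any two controlled cells can be joined by a connecting cell.

Let $\mathcal R$ be the set of limits of pairs $(\mathsf P,c')$ along controlled cells with $S\to\infty$, where $c'$ is at least the cost. This set is closed. Joining repeated copies of two long cells shows that it is convex. It is the epigraph of a proper, nonnegative, lower semicontinuous convex function.

For constant $\mu$, the cost plus $\mu\cdot\mathsf P$ equals the mean in (12), and $\mathsf P$ is bounded. Hence, for every $\mu$,

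$$\inf_{\mathcal R}(c'+\mu\cdot\mathsf P)\le\mathcal H(\mu)\le c_*+\mu\cdot\dot E(t_*).$$

Biconjugation gives $(\dot E(t_*),c_*)\in\mathcal R$. Take a long controlled cell approximating this point, and append a connecting cell that makes $\Psi(S)\in\mathbb T\mathcal J$. □

Now fix a slow process and $c\in L^1$ with $c\ge\mathcal L$ a.e. Define $\mathfrak m(I):=\int_I(1+|\ddot p|^2+c)\,dt$.

A *piece* on $I=[t_-,t_+]$ is an approximate solution such that

- $\tilde p=p$ near $t_\pm$, and $\tilde z(t_\pm)\in\mathcal O(t_\pm)$, a final jump being allowed;
- $\|\tilde p-p\|_{C^1}\le1$ and $|\tilde z|\le1+\max\sqrt{2e_0}$.

Its *error* is

$$\int_I|r_1|^2dt+|r_2|(I)+\max\Big\{0,\int_I\Big(\ell+\tfrac12|\tilde u|^2-c\Big)dt\Big\}.$$

**Lemma 4.4.**

(i) For every $t_*\in(0,t_f)$, there is a constant $C_*$ with the following property. For every sufficiently short $I$ containing $t_*$ in its interior, and all sufficiently small $\varepsilon$, each point of $\mathcal O(t_-)$ is the starting value of a piece with error at most $C_*\mathfrak m(I)$.

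(ii) For almost every $t_*$ and every $\delta>0$, the same holds with error at most $\delta|I|$.

**Proof.** We write $\tilde z=W(\tilde p)\tilde w$. This does not change the size of $r_2$.

(i) Choose $z_+\in\mathcal O(t_+)$. Let $w^+$ be a vector nearest to $W(p(t_+))^\top z_+$ among those with block norms $a_j(t_-)$. Apply Lemma 4.2 to $p$ with tolerance $|I|$. Let $\tilde w$ be the resulting linear solution, and put $\tilde u=0$.

For $\gamma\in\mathbb T$, we have $W\gamma W^\top z_+\in\mathcal O(t_+)$. Hence the final jump is at most

$$\sum_j|a_j(t_+)-a_j(t_-)|+C|I|,$$

which is at most $C\mathfrak m(I)$ by (15). Elsewhere, $|r_1|\le|\ddot{\tilde p}|+C$, and both $\ell$ and the density of $r_2$ are bounded. This proves (i).

(ii) Let $t_*$ be a regular Lebesgue point of $c$ at which $\mathcal L\le c$ and all $a_j$ are differentiable. The last condition holds almost everywhere. Indeed, each $a_j$ belongs to one of finitely many groups of consecutive eigenvalues. By (15), it is locally absolutely continuous on the open set of times at which this group is separated from the rest.

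Put $h=|I|$, fix $\kappa\in(0,1/8)$, and take the cell of Lemma 4.3 with $c_*=c(t_*)$. Denote its initial value by $w^0$. Divide $I$ into a core $[t_1,t_2]$ and two end layers of length $\kappa h$.

*Step 1: the first layer.* Define $p^\flat$ by $x(p^\flat)=x_2+\vartheta\Delta_0$. Here $\vartheta$ is a cutoff on the scale $\kappa h$ that equals one near $t_\pm$ and vanishes outside the outer halves of the layers. By (19), the second derivative of $\vartheta\Delta_0$ is $o(1)$ in mean square. By (18), Lemma 4.2 applies on both layers. We use it with tolerance $h^2$ and put $\tilde u=0$ there.

On the first layer, steer toward a vector nearest to $w^0$ with block norms $a_j(t_-)$. Then

$$|\tilde w_j(t_1)|=a_j(t_-),\qquad\tilde w(t_1)=\gamma_1w^0+O(h),\qquad\gamma_1\in\mathbb T.$$

*Step 2: the core.* Put $s=(t-t_1)/\varepsilon^{1/3}$, and extend $\chi$, $\mu$, and $U$ periodically. We use the largest even number of periods that fits. On the remaining interval, of length $O(\varepsilon^{1/3})$, we use $p^\flat$, zero control, and the linear evolution. That interval does not affect the estimates.

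Define $\check p$ by $x(\check p)=x_2+\varepsilon^{2/3}\chi(s)$. Let $\mathcal Y$ solve $i\varepsilon\dot{\mathcal Y}=A(\check p)\mathcal Y$ with $\mathcal Y(t_1)=\gamma_1$. By (16) and (18), $\mathcal Y(t)\in\mathbb T\Psi(s)$. Set

$$\hat z:=\mathcal Yw^0,\qquad\tilde u:=U(s,\hat z).$$

Since $\mathcal Jw^0=w^0$, the orbit $\mathbb T\hat z$ is periodic in $s$. By (11),

$$F(\hat z)+B_\parallel\tilde u=\eta+\chi''(s)+k,\qquad k:=\big(F-\bar F-B_\parallel B_\perp^\top\zeta_{\mu(s)}\big)(\hat z).$$

Introduce windows on the union of the full periods. Those containing a jump of $\mu(s)$ have vanishing relative length, so Lemma 3.1 gives $\|\mathcal Pk\|=o(1)$. Define $\tilde p$ and $\tilde w$ by

$$x(\tilde p)=x(\check p)+\psi[k],\qquad\dot{\tilde w}=-\frac i\varepsilon A(\check p)\tilde w+X(\hat z,\tilde u).$$

Then $\tilde w=\hat z+O(h)$. By (20), $\|r_1\|=o(1)$. By (21), $(A(\tilde p)-A(\check p))/\varepsilon\to0$. Freezing the other coefficients causes an error $o(1)(1+|\tilde u|)$. Hence $r_2$ has mass $o(h)$ on the core.

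The windows are much shorter than $\varepsilon^{1/3}$. Thus every fixed periodic $L^2$ function of $s$ is an admissible weight in Lemma 3.1. It follows that the cost on the core is at most $h(c(t_*)+\kappa)+o(h)$.

*Step 3: the amplitudes.* If $a_j(t_*)>0$, then (17) and Lemma 3.1 give

$$\tfrac12|\tilde w_j(t_2)|^2-E_j(t_-)=(1-2\kappa)h\,\mathsf P_j+o(h).$$

If $a_j(t_*)=0$, then $a_j(t_\pm)=o(h)$, and

$$|\tilde w_j(t_2)|\le o(h)+\Big|\int\mathcal Y^{-1}X_j\big(\mathcal Yw^0,U(s,\mathcal Yw^0)\big)\,dt\Big|.$$

By the matrix version of Lemma 3.1, we may replace the integrand by its torus mean, with error $o(h)$. Over one period, $\Psi(s)$ is multiplied on the right by an element of $\mathbb T\mathcal J$. The matrix $\mathcal J$ fixes $w^0$ and changes the sign of block $j$. The torus mean therefore changes sign, and its integral over an even number of periods is zero.

In both cases,

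$$\big||\tilde w_j(t_2)|-a_j(t_+)\big|\le C_*\kappa h+o(h),$$

where $C_*$ does not depend on $\kappa$.

*Step 4: the last layer.* Steer toward $\mathcal O(t_+)$ as in (i), and make the final jump. The layers and the jump contribute at most $C_*\kappa h+o(h)$. The whole error has a bound of the same form, uniformly in the starting value. Choose first $\kappa$, then $h$, and then $\varepsilon$ small. □

**Proof of Theorem 2.1(ii) and (iii).** Fix $\delta>0$. We use a covering argument familiar from the gauge integral. To each $t\in[0,t_f]$, assign an open interval $I_t$ centered at $t$ and of length at most $\delta$. For interior $t$, require $I_t\subset(0,t_f)$.

If Lemma 4.4(ii) applies at $t$, make $I_t$ short enough for that assertion. The remaining interior times form a null set. Choose open neighborhoods $O_k$ of this set with $\mathfrak m(O_k)\le\delta2^{-k}/k$. For such a time, choose an integer $k\ge\max\{1,C_*\}$, and make $I_t\subset O_k$ short enough for Lemma 4.4(i).

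Near $0$ and $t_f$, use $\tilde p=p$, $\tilde u=0$, and the linear evolution in the frame $W$. Near $0$, its distance from $\mathcal O(t)$ tends to zero with $t$, uniformly in $\varepsilon$. This is where the hypothesis on $z_0$ is used. No final jump is needed at $t_f$. We can therefore make the errors on these two intervals at most $\delta$.

Take a minimal finite subcover. Consecutive intervals overlap, and each overlap contains a point strictly between their centers. Partition $[0,t_f]$ at such points. For all small $\varepsilon$, concatenating the pieces gives an approximate solution with total error at most $(t_f+3)\delta$.

Its bounds in Lemma 4.1 are independent of $\delta\le1$. We obtain an exact solution within $C\sqrt\delta$ of it. At the partition points, $(p^\varepsilon,\dot p^\varepsilon,e^\varepsilon)$ is within $C\sqrt\delta$ of $(p,\dot p,e)$. The uniform $H^2\times H^1$ bound extends this estimate to all times. The running cost is at most $\int c\,dt$ plus a term that tends to zero with $\delta$.

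A diagonal choice of $\delta$ and $c$ gives the required convergence and $\limsup J_\varepsilon(u^\varepsilon)\le J_*(p,e)$. Together with (i), this proves (ii).

The control $u=0$ shows that $V_\varepsilon$ is bounded. Almost optimal controls are therefore bounded in $L^2$, and (iii) follows from (i) and (ii). □

## 5. Explicit Limit and Validity of the DAE Model

Throughout this section, the hypotheses of Theorem 2.1 hold, and $f$ and $\ell$ do not depend on the velocity. Then $F$ and $Y$ are quadratic polynomials in $(\xi,\zeta)$. Let $Y^{(2)}$ be the quadratic part of $Y$, and define

$$\tau_j(w):=\overline{\zeta_j^\top Y^{(2)}}(w),\qquad\mathcal T:=\operatorname{conv}\{\tau(w):w\in\mathcal O(t)\}.$$

Only *three-wave resonances* $\omega_i+\omega_k=\omega_l$, with $i=k$ allowed, contribute to $\tau$. Since $\tau$ is odd, $0\in\mathcal T$.

Let $\mathcal D$ be the set of positive semidefinite $\rho\in\mathcal B$ whose blocks satisfy $\operatorname{tr}\rho_j=E_j$. Define $\Gamma_j(\rho)\in T_pN$ by

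$$\Gamma_j(\rho)\cdot v=\omega_j^{-1}\operatorname{tr}(\rho_j\,\partial_v\Omega)\qquad\text{for all }v\in T_pN.$$

For a simple frequency, $\Gamma_j=E_j\nabla\log\omega_j$, so $-\Gamma_j$ is the force known from Refs. 4–7.

**Theorem 5.1. Explicit Lagrangian.** Suppose that no multiple frequency at $p(t)$ takes part in a three-wave resonance. Then

$$\mathcal L=\ell+\min_{\rho\in\mathcal D,\ \tau\in\mathcal T}\Bigg\{\frac12\Big|B_\parallel^+\Big(\Pi(\ddot p-f)+\sum_j\Gamma_j(\rho)\Big)\Big|^2+\sum_j\frac{\big(\dot E_j-\Gamma_j(\rho)\cdot\dot p-\tau_j\big)^2}{2\operatorname{tr}(\rho_jB_\perp B_\perp^\top)}\Bigg\},\tag{26}$$

where $0/0=0$ and $a/0=\infty$ for $a>0$.

At an excluded point, $\dim\mathcal S\ge3$. By Assumption 2.1, formula (26) therefore holds everywhere if $\dim N\le2$.

**Proof.** The torus means of $\xi\xi^\top$ and $\zeta\zeta^\top$ both equal

$$\rho(w):=\tfrac12\sum_j\operatorname{Re}w_jw_j^*\in\mathcal D.$$

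Differentiating $\Omega^2=GG^\top$ shows that the symmetric part of $(\partial_vG)R$ has the same diagonal blocks as $\partial_v\Omega$. Thus (7)–(8) give

$$\bar F=\Pi f-\sum_j\Gamma_j(\rho(w)),\qquad\overline{\zeta_j^\top Y}=\Gamma_j(\rho(w))\cdot\dot p+\tau_j(w).$$

For $\chi''=0$, the integrand in (12) is $H(\mu,\rho(w),\tau(w))$, where

$$H:=\ell+\tfrac12\Big|B_\parallel^+\Big(\eta-\Pi f+\sum_j\Gamma_j\Big)\Big|^2+\sum_j\Big[\mu_j(\Gamma_j\cdot\dot p+\tau_j)-\tfrac12\mu_j^2\operatorname{tr}(\rho_jB_\perp B_\perp^\top)\Big].$$

The full integrand is convex in $(\chi'',\rho,\tau)$, and $\chi''$ has mean zero. Hence $\mathcal H(\mu)\ge\min_{\mathcal D\times\mathcal T}H$.

For the converse, take a minimizer $(\rho,\tau)$. As $H$ is affine in $\tau$, we may assume that $\tau=\tau(w^0)$ with $w^0\in\mathcal O(t)$. By hypothesis, $\tau$ does not depend on the multiple blocks. In each of them, choose an eigenbasis of $\rho_j$ and give $w^0$ the coordinates $\sqrt{2\rho_{kk}}$. Let $D\in\mathcal S$ be diagonal in this basis, with zero trace and distinct entries in each block.

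Along $w(s)=e^{-irsD}w^0$, the vector $\tau$ is constant, and $\rho(w(s))-\rho$ is a trigonometric sum with nonzero frequencies proportional to $r$. So

$$\sum_j\Gamma_j\big(\rho(w(s))-\rho\big)=-\psi'',\qquad\psi=O(r^{-2}),\quad\psi'=O(r^{-1}).$$

Use $\chi=r\Lambda^+D+\psi$ on an interval of length $r$. The corresponding solution of (10) differs from $w(s)$ by $O(r^{-1})$. Attach cubic pieces of length $r^{3/4}$ at both ends to obtain a cell. Their second derivatives are bounded. As $r\to\infty$, the mean in (12) tends to $H(\mu,\rho,\tau)$.

Thus $\mathcal H=\min H$. The continuous function $H$ is concave in $\mu$ and convex on the compact convex set $\mathcal D\times\mathcal T$. By the minimax theorem, we may take the supremum in (13) first. This gives (26). □

The following consequence concerns mechanics without optimization.

**Corollary 5.1.** Let $B=I$, so that $u$ is an arbitrary disturbing force, and let $\ell=\varphi=0$. A slow process is a limit of stiff motions with $u^\varepsilon\to0$ in $L^2$ if and only if $\mathcal L=0$ a.e. Wherever Theorem 5.1 applies, this means

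$$\Pi\ddot p=\Pi f-\sum_j\Gamma_j(\rho),\qquad\dot E_j=\Gamma_j(\rho)\cdot\dot p+\tau_j$$

for some $\rho\in\mathcal D$ and $\tau\in\mathcal T$.

**Proof.** Apply Theorem 2.1(i)–(ii) with $J_*=0$, and then (26). □

In particular, every redistribution of energy among crossing frequencies is attained. This describes the nonuniqueness found by Takens completely in the present setting, once vanishing disturbances are admitted.

We now compare Problem 2.1 with the DAE. Let $\hat p$ be a local minimizer of $J_0$ in the $C^1$ topology, with simple frequencies at all times. Its optimal control can be written uniquely as $\hat u=-B^\top\lambda$, with $\lambda(t)\in T_{\hat p(t)}N$. Where the minimum principle of Ref. 2 applies in normal form, $\lambda$ is the tangential part of the adjoint of the velocity.

Let $n_j$ be a unit eigenvector for $\omega_j$, and put $\beta_j:=\omega_j^{-1/2}|B_\perp^\top n_j|$. Along $\hat p$, define for scalar $v\in L^2$

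$$Q_j(v):=\int_0^{t_f}\Big(v^2-\tfrac12(\lambda\cdot\nabla\omega_j)\,b^2\Big)dt,\qquad b(t):=\int_0^t\beta_jv\,ds.\tag{27}$$

**Theorem 5.2. Test for DAE Minimizers.** Let $z_0=0$, let $\varphi$ be independent of the vibration energy, and let $\hat p$ be as above.

(i) If some $Q_j$ takes a negative value, then $(\hat p,0)$ is not a local minimizer of Problem 2.1 in $C^1\times C^0$. If $\hat p$ is globally optimal for the DAE, then $\lim_{\varepsilon\to0}V_\varepsilon<V_0$.

(ii) If $Q_j(v)>0$ for all $j$ and all $v\ne0$, then $(\hat p,0)$ is a local minimizer of Problem 2.1 in $C^1\times C^0$.

No nonresonance condition is required.

**Proof.** Write $E_j=\omega_jb_j^2/4$. Then $\Gamma_j=\frac14b_j^2\nabla\omega_j$ and $\dot E_j-\Gamma_j\cdot\dot p=\frac12\omega_jb_j\dot b_j$.

(i) Keep $p=\hat p$. Let $b_j=rb$, with $b$ from (27), and let the other energies vanish. Taking $\tau=0$ in (26) gives

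$$J_*\le J_0(\hat p)+\tfrac12r^2Q_j(v)+O(r^4).$$

Both assertions follow, the second by Theorem 2.1(iii).

(ii) Suppose that $(p^k,e^k)\to(\hat p,0)$ and $J_*(p^k,e^k)<J_0(\hat p)$. By (26), $p^k$ is bounded in $H^2$. Define the tangent field $\lambda^k$ by $-B^\top\lambda^k=B_\parallel^+\Pi(\ddot p^k-f)$. Then $\lambda^k\rightharpoonup\lambda$ in $L^2$.

The functions $b_j^k\ge0$ are absolutely continuous by (15), and $|\tau_j|\le C|b_j^k|\,|b^k|^2$ on $\mathcal T$. Let $v_j^k(t)$ be the number of least modulus with

$$|\dot b_j^k-\beta_j(p^k)v_j^k|\le C'|b^k|^2.\tag{28}$$

For $C'$ large, this number exists a.e., and the last sum in (26) is at least $\frac12|v^k|^2$. Expand the first square in (26) and discard its nonnegative quartic term. Since $J_0(p^k)\ge J_0(\hat p)$, we get

$$\|v^k\|_{L^2}^2<\frac12\sum_j\int_0^{t_f}\big(\lambda^k\cdot\nabla\omega_j(p^k)\big)(b_j^k)^2dt.\tag{29}$$

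By (28) and Gronwall's lemma, $\|b^k\|_{H^1}\le C\|v^k\|_{L^2}$. In particular, $v^k\ne0$.

Divide $v^k$ and $b^k$ by $\|v^k\|_{L^2}$. Along a subsequence, the first quotient converges weakly to some $v$, and the second uniformly to some $b$. Since $b^k\to0$ uniformly, (28) gives $\dot b_j=\beta_jv_j$. By (29),

$$1\le\frac12\sum_j\int_0^{t_f}(\lambda\cdot\nabla\omega_j)\,b_j^2\,dt.$$

Thus $v\ne0$ and $\sum_jQ_j(v_j)\le0$, a contradiction. □

**Remark 5.1.** If $z_0=0$ and $GB=0$ on $N$, then $V_*=V_0$. Indeed, $B_\perp=0$, and $|\overline{\zeta^\top Y}|\le Ce_0$ because $\bar\zeta=0$. Taking all $\mu_j$ equal in (13) shows that finite cost implies $|\dot e_0|\le Ce_0$. Hence $e=0$. The torque on the simple pendulum of Ref. 2 satisfies $GB=0$.

## 6. Example

Consider a planar double pendulum with unit masses, lengths, and gravity. Its rods are ordinary springs of equal stiffness:

$$g(q)=\big(|q_1|-1,\ |q_2-q_1|-1\big).$$

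Let $\theta$ be the angle of the first rod from the downward vertical, and let $\phi$ be the elbow angle. The controls are the two joint torques. Thus

$$B=(\nabla\theta,\nabla\phi),\qquad f=-\nabla\mathcal V,$$

where the gravitational potential equals $\mathcal V=-2\cos\theta-\cos(\theta+\phi)$ on $N$. Only a neighborhood of $N$ matters, and we extend the data from there so that Assumption 1.1 holds. We have

$$GG^\top=\begin{pmatrix}1&-\cos\phi\\-\cos\phi&2\end{pmatrix},\qquad\omega_{1,2}^2=\tfrac12\Big(3\mp\sqrt{1+4\cos^2\phi}\Big).$$

The ratio $\omega_2/\omega_1$ passes through infinitely many rational values, including the three-wave resonance $2$. Its only critical values are $\sqrt2$ and $(3+\sqrt5)/2$. Both are irrational, so Assumption 2.1 holds.

The task is to hold the posture $p_0$ given by $\theta=-\pi/6$ and $\phi=2\pi/3$, in which the second rod is horizontal. Take

$$v_0=0,\qquad z_0=0,\qquad\ell=|q-p_0|^2,\qquad\varphi=0.$$

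**Proposition 6.1.** There are constants $c_0,C_0>0$ such that, for every $t_f\ge1$,

$$V_0\ge c_0\lfloor t_f\rfloor,\qquad\lim_{\varepsilon\to0}V_\varepsilon\le C_0.$$

**Proof.** At $p_0$, we have $\partial_\theta\mathcal V=0$, $\partial_\phi\mathcal V=1$, and $\omega_1'(\phi)<0$. Moreover, $G\nabla\theta=(0,-\sin\phi)^\top$, and both components of $n_1$ are nonzero. Hence $\beta_1>0$.

Keep $p\equiv p_0$ and $E_2=0$. On $[0,1]$, raise $b_1$ linearly from zero to the value determined by $1+\frac14b_1^2\omega_1'=0$. Keep it constant afterward. By (26) with $\tau=0$, the cost on $[0,1]$ is finite, and $\mathcal L=0$ afterward, because the vibration carries the load on the elbow. Theorem 2.1 gives the second inequality.

For the first, it suffices to bound the cost of DAE motions on $[0,1]$ away from zero, for arbitrary initial values. Suppose that a sequence of such motions has costs tending to zero. Then $u\to0$ and $q\to p_0$ in $L^2$.

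If the initial speeds are bounded along a subsequence, the limit is an uncontrolled motion with $q\equiv p_0$. This is impossible, because $p_0$ is not an equilibrium.

Otherwise, the initial speeds $s_k$ tend to infinity, and the speed is $s_k+O(1)$ throughout $[0,1]$. Divide this interval into $\lceil s_k\rceil$ equal parts. Choose one on which the mean of $|q-p_0|^2$ is smallest, and rescale it to unit length. The rescaled paths are bounded in $H^2$. A subsequence converges in $C^1$ to a path of unit speed that is identically $p_0$. This is again impossible. □

## 7. Conclusions

For fully actuated systems with unrestricted, quadratically priced controls and almost every stiffness matrix, the stiff optimal control problem has a well-defined limit. It requires no nonresonance condition and no smooth diagonalization of the frequencies. The limit can have a much lower optimal value than the DAE problem, because resonant controls create vibrations whose mean force survives infinite stiffness. In the setting of Theorem 5.2, the local effect is decided, apart from the borderline case, by scalar quadratic forms built from the DAE solution, its adjoint, and the spectral data of $GG^\top$.

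The results do not cover underactuated systems, inequality constraints, or damping that grows with the stiffness. Where a multiple frequency takes part in a three-wave resonance, the limit is determined by (12)–(13), but we have no closed formula for it.
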